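# Inference of Event-Recording Automata Needs Large Hypotheses or Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic event-recording automaton can be inferred from membership and equivalence queries at a cost polynomial in the size of its region graph and the length of the counterexamples. Grinchtein and Jonsson introduced timed decision trees in order to avoid that graph. We prove a limit on what such methods can achieve in the worst case. Consider a large alphabet of $d$ symbols and a greatest constant $K\ge 7$. We construct automata of size polynomial in $d$ on which every inference algorithm either poses $2^{d^2}$ queries or submits a hypothesis with $\min(d,K)^{\Omega(d)}$ locations. For $K=d$, the latter number is a fixed power of the number of regions, so the region graph approach is then optimal up to a polynomial. Hypotheses may be any event-recording automata, even nondeterministic ones, whose guards compare single clocks with integers. The bound needs no complexity assumption, and the counterexamples used are shortest ones and have polynomial length.

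## 1 Introduction

Angluin's algorithm [Ang87] infers a deterministic finite automaton from polynomially many membership and equivalence queries. None of its hypotheses is larger than the automaton to be learned. One would like an algorithm with both properties for timed systems. Event-recording automata [AFH99] are natural candidates, since their clock values are determined by the input word, so that no resets have to be inferred.

Grinchtein, Jonsson and Leucker [GJL05] infer such automata by way of the region graph. Let the automaton have $|L|$ locations, alphabet $\Sigma$ and greatest constant $K$. Let $R_K$ be the number of regions, and $l$ the length of the longest counterexample. Their hypotheses have at most $|L|R_K$ locations, and their number of queries is polynomial in $|L|$, $R_K$ and $l$. The difficulty is that $R_K$ grows at least factorially with $|\Sigma|$.

Grinchtein and Jonsson [GJ] (see also [GJP06]) avoid the region graph by introducing a guard only when observations call for it. Their worst-case guarantees are nevertheless large. Hypotheses have at most $(|L|+1)^{R_K}$ locations [GJ, Lemma 7.1], and the bound on queries is exponential in $|\Sigma|\,l$ [GJ, Theorem 7.3].

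In this paper, we ask how far these two bounds can be lowered together. We show that no algorithm in the setting of [GJ] can bring both down to
$$\mathrm{poly}(|\mathcal A|,l)\cdot R_K^{\,o(1)},$$
where $|\mathcal A|$ is the number of locations and edges of the automaton to be learned. When $K=|\Sigma|$, an algorithm whose hypotheses stay below a certain fixed power of $R_K$ needs more queries than any polynomial in $R_K$. When $K=7$, the hypotheses or the number of queries must still be exponential in $|\Sigma|$. The automata to be learned have polynomial size, so the expense lies entirely in the intermediate hypotheses.

The proof has two parts. The first constructs automata that maintain two values in the fractional parts of their clocks, in such a way that a guard can inspect only one value at a time. The second is a lower bound on the memory needed to compare two values that are repeatedly scrambled by a common permutation.

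**Related Work** Lin et al. [LAD+11] give a polynomial algorithm for event-recording automata. As explained in [MMR24], their Teacher answers queries about the syntax of one particular automaton, which is a different setting. Majumdar, Mukherjee and Raskin [MMR24] infer automata with a minimum number of locations, using inclusion queries in both directions. Waga [Wag23] and Teng, Zhang and An [TZA24] treat general deterministic timed automata, with query bounds that are exponential in the number of clocks. Our theorem concerns the queries and hypotheses of [GJ], and does not cover these other settings.

On the negative side, Verwer, de Weerdt and Witteveen [VdWW11] show that deterministic timed automata with two clocks are not efficiently identifiable in the limit, because distinguishing words can be exponentially long. This does not exclude algorithms that are polynomial in $l$. In passive learning of event-recording automata from symbolic samples, testing a merge is NP-complete [MMR25]. We know of no published result showing that a power of $R_K$ is necessary when counterexamples are short.

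Several of our ingredients are borrowed. The Teacher who answers according to a language outside the hypothesis class comes from the theory of certificates [Heg95, HPRW96]. The contrast between randomized and nondeterministic equality testing is classical [KN97]. The idea of refreshing two separately stored values comes from cryptography under continual leakage [DLWW11], and our permutations are Feistel permutations [LR88]. The spectral argument uses a condition on the least eigenvalue in the spirit of Hoffman's bound [Hof70], a low-rank decomposition in the spirit of [FK99], and the counting of four-cycles [CGW89].

**Structure of Paper** Section 2 gives definitions, and Section 3 states the result and outlines its proof. Section 4 constructs the automata to be learned. Section 5 reduces hypotheses to simple untimed devices, which we call monitors, and Section 6 proves a lower bound for monitors. Section 7 completes the proof, and Section 8 concludes.

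## 2 Preliminaries

A *timed word* over a finite alphabet $\Sigma$ is a finite sequence of *events* $(a_1,t_1)\dots(a_n,t_n)$ with $a_i\in\Sigma$ and real time-stamps $0\le t_1\le\dots\le t_n$. Its length is $n$. Each symbol $a$ has a clock $x_a$. At the $i$th event, $x_a$ has the value $t_i-t_j$, where $j<i$ is the last earlier position that carries $a$. If there is no such position, the value is $t_i$.

As in [GJ], a *guard* is a conjunction of constraints $x_a\sim n$, with $\sim\ \in\{<,\le,>,\ge\}$ and $n\in\mathbb N$. Differences of clocks are not allowed. The *type* of a clock value consists of its integer part together with whether it is an integer. The truth of a guard depends only on the types of the clock values.

An *event-recording automaton* (ERA) has finitely many locations, some of which are start locations and some accepting. It has finitely many edges, each labeled by a symbol and a guard. It accepts a timed word if some path from a start location to an accepting location carries the symbols of the word and has all its guards satisfied. An ERA is *time-deterministic* (a TDERA) if it has one start location and, for each location and symbol, the guards of the outgoing edges partition the clock valuations. The *size* $|\mathcal A|$ of an ERA $\mathcal A$ is its number of locations plus its number of edges.

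The number $R_K$ of clock regions for greatest constant $K$ satisfies [AD94]
$$R_K\le |\Sigma|!\;2^{|\Sigma|}\,(2K+2)^{|\Sigma|}. \tag{1}$$

A *Learner* knows $\Sigma$ and the greatest constant $K$ of an unknown TDERA $\mathcal A$, and poses queries to a *Teacher*.

- A *membership query* asks whether $\mathcal A$ accepts a given timed word.
- An *equivalence query* submits a *hypothesis* $\mathcal H$. If $\mathcal H$ and $\mathcal A$ accept the same words, the Learner *succeeds*. Otherwise she receives a *counterexample*, a word accepted by exactly one of them.

In [GJ], hypotheses are TDERAs. We allow any ERA over $\Sigma$, with arbitrarily many edges and arbitrarily large constants. We place no limit on the Learner's computations.

## 3 Overview of Our Lower Bound

**Theorem 3.1** *There are constants $0<c\le1$, $C$ and $d_0$ with the following property. Let $|\Sigma|=d\ge d_0$ and $K\ge7$, let*
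$$M=\min(d,K)^{cd},$$
*and let $k$ be an integer with $1\le k\le M$. For every Learner there are a TDERA $\mathcal A$ over $\Sigma$ and a Teacher for $\mathcal A$ such that*

- *$\mathcal A$ has size at most $kd^C$ and greatest constant $K$, and each of its guards mentions at most two clocks,*
- *the Learner cannot succeed without posing at least $2^k$ queries or submitting a hypothesis with more than $M$ locations, and*
- *until she does one of these things, every counterexample is a shortest one and has length at most $kd^C$.*

The words used in the proof describe two values $u$ and $v$, which are processed in $k$ rounds. In each round, the word names a permutation and applies it first to $u$ and then to $v$. A small automaton can use its clocks to check that this is done correctly. Let $\mathcal L_=$ be the set of correct words in which $u=v$.

The automata to be learned also compare one secret parity of $u$ and $v$ in each round. Permutations keep different values different. Hence a word with $u\neq v$ passes all the comparisons for only a fraction $2^{-k}$ of the secrets. The Teacher can therefore pretend for a long time that the language is $\mathcal L_=$.

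The pretence ends if the Learner submits an automaton for $\mathcal L_=$, so the main task is to show that such automata are large. Usual communication arguments give only the $\Theta(k)$th root of the number of possible values, since the automaton alternates about $2k$ times between $u$ and $v$. Without the permutations this loss would be real, because the automaton could compare a different piece of $u$ and $v$ in each round. We show that the permutations prevent such progress from accumulating.

## 4 The Automata to Be Learned

### 4.1 Values and Keys

Fix integers $\beta,N,k\ge1$, and let $B=2^\beta$. A *digit* is an element of $\{0,\dots,B-1\}$, which we identify with a string of $\beta$ bits. Let $F$ be the field with $B^N$ elements. Using a basis of $F$ over $\mathrm{GF}(2)$, we write each element of $F$ as $N$ digits.

A *value* is an element of $X=F^2$, and has $2N$ digits. A *key* is a pair $\pi=(f_1,f_2)$ of polynomials over $F$ of degree at most 3, and has $8N$ digits. A key acts as a permutation of $X$ by
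$$\pi(\xi,\zeta)=(\xi',\ \zeta+f_2(\xi')),\qquad\text{where }\xi'=\xi+f_1(\zeta).$$
Multiplication in $F$ is bilinear over $\mathrm{GF}(2)$. Hence each bit of $\xi'$ is a polynomial over $\mathrm{GF}(2)$ of degree at most 4 in the $10\beta N$ bits of $\pi$ and $(\xi,\zeta)$. Each bit of $\pi(\xi,\zeta)$ is then such a polynomial of degree at most 13.

A *scenario* is a tuple $\sigma=(u_0,v_0,\pi_1,\dots,\pi_k)$ of two values and $k$ keys. It determines $u_t=\pi_t(u_{t-1})$ and $v_t=\pi_t(v_{t-1})$ for $1\le t\le k$. We say that the values $u_t$ belong to *side* 1, and the values $v_t$ to *side* 2.

### 4.2 Legal Words

We use the following $14N+2B+2$ symbols:

- a *tick* $\tau$ and an *idle* symbol $\sharp$,
- *key symbols* $e_1,\dots,e_{8N}$ and *work symbols* $b_1,\dots,b_{2N}$,
- for each side $s\in\{1,2\}$, *store symbols* $a^s_1,\dots,a^s_{2N}$ and *markers* $m^s_0,\dots,m^s_{B-1}$.

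A *burst* is a block of events with the same time-stamp. If its first symbol is $a$, then the guard $x_a=0$ is imposed on all its remaining events. A *tick burst* starts with $\tau$ under the guard $x_\tau=1$. Since $\tau$ occurs nowhere else, the tick bursts occur at times $1,2,3,\dots$. A *slot* for a symbol $a$ is a position in a burst that holds either $a$ or $\sharp$.

A symbol *shows the digit $j$ from time $I$*, where $I$ is an integer, if its last occurrence was at time $I+j+1$. Suppose that an automaton knows $I$ and the integer part of the current time. It can then obtain $j$ from the integer part of the symbol's clock. A *read* is an event $\sharp$ in a burst, at which one digit is obtained in this way.

A *legal word* consists of $k$ rounds, each lasting $3B+2$ time units. For round $t$, put
$$T=(t-1)(3B+2),\qquad T_1=T+B,\qquad T_2=T+2B+1 .$$
The round begins with the following step.

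- **Key.** For $j=0,\dots,B-1$ there is a tick burst, at time $T+j+1$, with one slot for each key symbol. For $j=0$, every slot holds its key symbol. For $j>0$, the contents of the slots are free.

The key symbols now show, from time $T$, the digits of some key, which we call $\pi_t$. The next four steps are then performed for $s=1$, and thereafter for $s=2$.

- **Load.** If $t=1$, this step is like Key, with the work symbols in place of the key symbols and $T_s$ in place of $T$. If $t>1$, there are two bursts for each $j=0,\dots,B-1$, each with one slot for every work symbol.
  - The first starts with $\sharp$ under the guard $x_{m^s_j}=2B+2+j$. Its slot for $b_i$ holds $b_i$ iff $x_{a^s_i}=2B+2+j$.
  - The second is a tick burst, at time $T_s+j+1$. Its slot for $b_i$ holds $b_i$ iff $x_{b_i}<1$.
- **Test.** The last burst of Load continues with one read of each work symbol. The digits that they show from time $T_s$ form the *loaded value* $y$.
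- **Store.** For $j=0,\dots,B-1$ there is a burst that starts with $m^s_j$. Its guard is $0<x_\tau<1$, together with $x_{m^s_{j-1}}>0$ if $j>0$. For each $i=1,\dots,2N$, the burst contains a fixed sequence of reads that computes the $i$th digit of $\pi_t(y)$, followed by a slot for $a_i^s$. The slot holds $a^s_i$ iff that digit is $j$.
- **Erase.** There is a tick burst, at time $T_s+B+1$, that contains $\sharp$ and all work symbols. If $s=2$, it also contains all key symbols.

The reads in Store evaluate the polynomials of Section 4.1 monomial by monomial, with one read for each factor. Their number does not depend on the data. All legal words therefore have the same length $\Lambda$, and $\Lambda\le k(NB)^{O(1)}$.

The scenario of a legal word consists of the two values $u_0,v_0$ loaded in round 1 and the keys $\pi_1,\dots,\pi_k$.

**Lemma 4.1** *In round $t$ of a legal word, the loaded values are well defined, and equal $u_{t-1}$ on side 1 and $v_{t-1}$ on side 2. No guard above needs a constant greater than $3B+1$.*

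**Proof.** We use induction on $t$. The case $t=1$ holds by definition. Let $t>1$, and consider side $s$. In round $t-1$, the marker $m_j^s$ occurred at time $T_s-2B-2+\theta_j$, where $0<\theta_0<\dots<\theta_{B-1}<1$. Each $a_i^s$ occurred exactly once in that round. By the induction hypothesis, it occurred together with the marker whose index is the $i$th digit of $u_{t-1}$ (if $s=1$) or of $v_{t-1}$ (if $s=2$).

The first Load burst with index $j$ thus occurs at time $T_s+j+\theta_j$. Since the $\theta_j$ are distinct, it contains $b_i$ iff the $i$th digit is $j$. In the following tick burst, $x_{b_i}<1$ holds for exactly these $b_i$, since the other work symbols last occurred at time $T_s+j$ or earlier. Hence, after Load, $b_i$ shows the $i$th digit from time $T_s$.

The constants in Load are at most $2B+2+(B-1)=3B+1$. Every read concerns a symbol that occurred at time $T+1$ or later, and takes place before time $T+3B+2$. The clock that is read is therefore less than $3B+1$. □

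### 4.3 Secret Tests

A *secret* is a tuple $r=(r_1,\dots,r_k)$ of vectors in $\mathrm{GF}(2)^{2\beta N}$. We write $\langle r_t,u\rangle$ for the inner product of $r_t$ with the bits of the value $u$.

**Definition 4.2** *The language $\mathcal L_r$ consists of the legal words for which $\langle r_t,u_{t-1}\rangle=\langle r_t,v_{t-1}\rangle$ for all $1\le t\le k$. The language $\mathcal L_=$ consists of the legal words for which $u_0=v_0$.* □

**Lemma 4.3** *Let $|\Sigma|=d\ge14N+2B+2$ and $K\ge3B+1$. Each $\mathcal L_r$ is accepted by a TDERA $\mathcal A_r$ over $\Sigma$ of size $kd^{O(1)}$ and greatest constant $K$, in which each guard mentions at most two clocks.*

**Proof.** A location records the position in the word and $\beta+2$ further bits. The position determines the round, the step and the integer part of the time. Of the further bits, $\beta$ hold the digit being computed and one holds the current monomial. The last one accumulates $\langle r_t,u_{t-1}\rangle+\langle r_t,v_{t-1}\rangle$ during the two Test steps of round $t$.

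The automaton moves to a rejecting sink if this sum is nonzero after the second Test, or if an event violates the format of Section 4.2. The locations at position $\Lambda$ are accepting, and all their edges lead to the sink. This gives $O(B\Lambda)$ locations.

At each location, the next move depends on the symbol and on at most two clocks, which are compared with constants up to $3B+1$. Thus $O(B^2)$ edges per location and symbol suffice to partition the valuations. A redundant case distinction between $x_\tau\le K$ and $x_\tau>K$ at the sink makes the greatest constant equal to $K$. □

**Lemma 4.4** *For every timed word $w$, the fraction of secrets $r$ for which $\mathcal L_r$ and $\mathcal L_=$ disagree on $w$ is at most $2^{-k}$.*

**Proof.** A word that is not legal is in none of the languages, and a word of $\mathcal L_=$ is in all of them. In the remaining case, $w$ is legal and $u_0\ne v_0$. Since keys act as permutations, $u_t\ne v_t$ for all $t$. For uniformly random $r$, each of the $k$ comparisons then succeeds independently with probability $1/2$. □

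## 5 What a Hypothesis Can Observe

For a scenario $\sigma$, let $w(\sigma)$ be the legal word with scenario $\sigma$ that is determined by the following two choices.

- Where slots are free, a symbol that is to show the digit $j$ occurs only in the bursts with indices $0$ and $j$.
- The marker $m^s_j$ always occurs at a time with fractional part $\dfrac{s-1}{2}+\dfrac{j+1}{2B+2}$.

The markers of side 1 then have fractional parts in $(0,\frac12)$, and those of side 2 have fractional parts in $(\frac12,1)$. The sequence of time-stamps of $w(\sigma)$ does not depend on $\sigma$.

**Example 5.1** Let $B=2$. In round 1, the markers of side 1 occur at times $4\frac16$ and $4\frac13$, and those of side 2 at times $7\frac23$ and $7\frac56$. In round 2, side 1 begins to load at time $10\frac16$. The clock of $a^1_i$ is then $6$ if its digit is 0, and $5\frac56$ if its digit is 1, so a guard can tell the two cases apart. At the same moment, the clock of $a^2_i$ is $2\frac12$ or $2\frac13$. These two values have the same type. □

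The following untimed device captures this restricted view.

**Definition 5.2** *A* monitor *has a finite set $Q$ of states, with subsets of initial and of accepting states. For each round $t$, side $s$, key $\pi$ and value $y$, it has a relation $\rho^s_t(\pi,y)\subseteq Q\times Q$. A* run *on a scenario is a sequence $q_0,p_1,q_1,\dots,p_k,q_k$ of states such that $q_0$ is initial and, for all $t$,*
$$(q_{t-1},p_t)\in\rho^1_t(\pi_t,u_{t-1})\qquad\text{and}\qquad(p_t,q_t)\in\rho^2_t(\pi_t,v_{t-1}).$$
*The monitor* accepts *the scenario if it has a run in which $q_k$ is accepting.* □

**Lemma 5.3** *For every ERA $\mathcal H$ with $n$ locations, there is a monitor with $n$ states that accepts a scenario $\sigma$ iff $\mathcal H$ accepts $w(\sigma)$.*

**Proof.** Cut round $t$ of $w(\sigma)$ into two segments. Segment $(t,1)$ consists of Key and the four steps of side 1. Segment $(t,2)$ consists of the four steps of side 2. Let $y$ be the value loaded in segment $(t,s)$. We claim that $t$, $s$, $\pi_t$ and $y$ determine the symbols of this segment and the types of all clocks at each of its events.

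For the symbols, this follows from the construction and the proof of Lemma 4.1. Since the time-stamps are fixed, it remains to consider the last occurrence of each symbol before the segment. A symbol that has not yet occurred is treated as having occurred at time 0.

- The markers, $\tau$, $\sharp$, the work symbols and any unused symbols last occurred at times independent of $\sigma$. For $\sharp$ and the work symbols, this is due to Erase.
- If $s=1$, the same holds for the key symbols, again due to Erase. If $s=2$, their last occurrences are determined by $\pi_t$.
- The store symbols of side $s$ have not yet occurred if $t=1$. Otherwise their last occurrences are determined by $y$.
- A store symbol of the other side does not occur in the segment. Whether it has occurred before depends only on $t$ and $s$. If it has, its last occurrence was at a time $I+\theta$, where the integer $I$ is independent of $\sigma$.
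  - If $s=1$, then $\theta\in(\frac12,1)$, while all events of the segment have fractional parts in $[0,\frac12)$.
  - If $s=2$, then $\theta\in(0,\frac12)$, while all events of the segment have fractional parts in $\{0\}\cup(\frac12,1)$.

  In both cases, at each event of the segment, the clock is not an integer and its integer part does not depend on $\theta$.

This proves the claim. Take the locations of $\mathcal H$ as states, its start locations as initial states, and its accepting locations as accepting states. Let $\rho^s_t(\pi,y)$ consist of the pairs of locations joined by a path of $\mathcal H$ that reads segment $(t,s)$ with key $\pi$ and loaded value $y$. By the claim, this relation is well defined. The runs of the monitor on $\sigma$ are exactly the restrictions, to the segment boundaries, of the paths of $\mathcal H$ that read $w(\sigma)$ from a start location. □

## 6 A Lower Bound for Monitors

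In this section, we prove that a small monitor cannot test equality, even when it is given many rounds.

**Theorem 6.1** *Let a monitor with $n$ states accept every scenario with $u_0=v_0$. If $|F|\ge(2kn)^{4200}$, then it also accepts some scenario with $u_0\ne v_0$.*

Throughout the section we fix such a monitor, assume the bound on $|F|$, and put
$$h=2kn,\qquad \eta=h^{-84},\qquad \delta=6/|F| .$$
Then $h\ge2$ and $n\le h/2$. Moreover $\delta\le h^{-4197}$, so that $\delta^{1/32}\le h^{-129}$.

### 6.1 Informal Overview

For a state of the monitor, consider the graph of pairs $u\ne v$ with which that state can be reached. In one round, the monitor in effect colors the values with $n^2$ colors, in a way that may depend on the key. It can discard only those edges whose ends get different colors.

Many edges survive if the graph has a dense weighting with no significant negative eigenvalue. However, the ratio between the negative eigenvalues and the density may worsen by a power of $h$ in every round, so this property has to be restored.

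To restore it, we split the weighting into a positive semidefinite part and a remainder with small eigenvalues. Since the monitor forgets the key, we may average over keys. This makes the remainder small at almost every *entry*, which is stronger than having small eigenvalues. Taking entrywise fourth powers then preserves positive semidefiniteness and shrinks the error back to its original level.

### 6.2 Preliminaries

All expectations are over uniform distributions. A *kernel* is a symmetric function $W:X^2\to\mathbb R$. We write $\overline W=\mathbb E_{u,v}W(u,v)$ for its mean, and $\|W\|_p=(\mathbb E_{u,v}|W(u,v)|^p)^{1/p}$. For $\varphi:X\to\mathbb R$, we write
$$W[\varphi]=\mathbb E_{u,v}\,\varphi(u)W(u,v)\varphi(v).$$
The kernel is *positive semidefinite* if $W[\varphi]\ge0$ for all $\varphi$. In that case $W[\varphi]$ is convex in $\varphi$. By the Schur product theorem, entrywise products of positive semidefinite kernels are positive semidefinite.

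Every kernel has an expansion $W(u,v)=\sum_i\lambda_i\psi_i(u)\psi_i(v)$, where the $\psi_i$ are orthonormal for the uniform distribution on $X$. We call the $\lambda_i$ its *eigenvalues*. For $z\in X^4$, let
$$C_W(z)=W(z_1,z_2)\,W(z_2,z_3)\,W(z_3,z_4)\,W(z_4,z_1),$$
and let $\|W\|_\square=(\mathbb E_z\,C_W(z))^{1/4}$. Then $\|W\|_2^2=\sum_i\lambda_i^2$ and $\|W\|_\square^4=\sum_i\lambda_i^4$. Hence, for $\varphi:X\to[0,1]$,
$$|W[\varphi]|\le\max_i|\lambda_i|\le\min(\|W\|_2,\|W\|_\square). \tag{2}$$

Call $z\in X^4$ *generic* if its four values have distinct first components. At most a fraction $\delta$ of all quadruples are not generic.

**Lemma 6.2** *If $z$ is generic and $\pi$ is a random key, then $\pi^{-1}z=(\pi^{-1}z_1,\dots,\pi^{-1}z_4)$ is within total variation distance $\delta$ of the uniform distribution on $X^4$.*

**Proof.** Write $z_i=(\xi'_i,\zeta'_i)$. Consider any four values $y_i=(\xi_i,\zeta_i)$ with distinct second components. We have $\pi(y_i)=z_i$ for all $i$ iff
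$$f_1(\zeta_i)=\xi_i'-\xi_i\quad\text{and}\quad f_2(\xi'_i)=\zeta'_i-\zeta_i\qquad\text{for } i=1,\dots,4 .$$
By interpolation, this has probability $|F|^{-8}=|X|^{-4}$. The distribution of $\pi^{-1}z$ thus agrees with the uniform one on all such quadruples $y$, and these have uniform measure at least $1-\delta$. □

### 6.3 Averaging over Keys

Suppose that a function $\varphi_{\pi,p}:X\to[0,1]$ is given for each key $\pi$ and state $p$. Define a linear map $\Phi$ on kernels by
$$(\Phi D)(u,v)=\mathbb E_\pi\sum_{p\in Q}\varphi_{\pi,p}(\pi^{-1}u)\;D(\pi^{-1}u,\pi^{-1}v)\;\varphi_{\pi,p}(\pi^{-1}v). \tag{3}$$
This map preserves both entrywise nonnegativity and positive semidefiniteness. The next lemma says that it turns small eigenvalues into entries that are small on average.

**Lemma 6.3** *If $D$ is a kernel with $|D|\le\Gamma$ everywhere, then*
$$\|\Phi D\|_8\le n\big(\|D\|_\square+3\Gamma\delta^{1/32}\big).$$

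**Proof.** For independent random keys $\pi_1,\dots,\pi_8$, let
$$Y(u,v)=\prod_{i=1}^8D(\pi_i^{-1}u,\pi_i^{-1}v).$$
Expanding the eighth power in (3), we see that $\|\Phi D\|_8^8$ is the expectation of a sum of $n^8$ terms $Y[\chi]$. Here each $\chi$ has the form $\chi(u)=\prod_i\varphi_{\pi_i,p_i}(\pi_i^{-1}u)$, and takes values in $[0,1]$. By (2) and Jensen's inequality,
$$\|\Phi D\|_8^8\le n^8\,\mathbb E\|Y\|_\square\le n^8\big(\mathbb E\|Y\|_\square^4\big)^{1/4}.$$
Since the keys are independent,
$$\mathbb E\|Y\|_\square^4=\mathbb E_z\big(\mathbb E_\pi\,C_D(\pi^{-1}z)\big)^8 .$$
For generic $z$, Lemma 6.2 bounds the absolute value of the inner expectation by $\|D\|_\square^4+2\delta\Gamma^4$. For other $z$, it is at most $\Gamma^4$. Therefore
$$\|\Phi D\|_8\le n\Big(\big(\|D\|_\square^4+2\delta\Gamma^4\big)^8+\delta\Gamma^{32}\Big)^{1/32}\le n\big(\|D\|_\square+(2\delta)^{1/4}\Gamma+\delta^{1/32}\Gamma\big).$$
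The lemma follows, since $(2\delta)^{1/4}\le2\delta^{1/32}$. □

### 6.4 Live Values

A nondeterministic monitor may have many runs that lead nowhere. To avoid them, we define sets $U_t(q)\subseteq X$ of *live* values, by downward induction on $t$.

Let $U_k(q)=X$ if $q$ is accepting, and $U_k(q)=\emptyset$ otherwise. For $t<k$, call a key $\pi$ *good* for $(t,q,u)$ if there are states $p,q'$ with
$$(q,p)\in\rho^1_{t+1}(\pi,u),\qquad(p,q')\in\rho^2_{t+1}(\pi,u),\qquad\pi(u)\in U_{t+1}(q'). \tag{4}$$
Let $U_t(q)$ consist of the values $u$ for which at least a fraction $1/h$ of all keys are good for $(t,q,u)$.

**Lemma 6.4** *There is an initial state $q$ with $|U_0(q)|\ge|X|/h$.*

**Proof.** Choose $u_0=v_0$ and $\pi_1,\dots,\pi_k$ at random. For $t<k$ and $q\in Q$, consider the event that $u_t\notin U_t(q)$ although $\pi_{t+1}$ is good for $(t,q,u_t)$. Since $\pi_{t+1}$ is independent of $u_t$, this event has probability at most $1/h$. There are $kn$ such events, so with probability at least $1/2$ none of them occurs.

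Assume that none occurs, and take an accepting run on the scenario. We have $u_k\in U_k(q_k)$. If $u_{t+1}\in U_{t+1}(q_{t+1})$, then $\pi_{t+1}$ is good for $(t,q_t,u_t)$, and hence $u_t\in U_t(q_t)$. By induction, $u_0\in U_0(q_0)$.

The sets $U_0(q)$ with $q$ initial thus cover at least half of $X$. One of them has at least $|X|/(2n)\ge|X|/h$ elements. □

### 6.5 Witnesses

A pair $(u,v)$ is *reachable at $(t,q)$* if some scenario with $(u_t,v_t)=(u,v)$ has a partial run, covering the first $t$ rounds, that ends in $q$.

**Definition 6.5** *A* witness *at $(t,q)$ is a kernel $W$ with entries in $[0,1]$ such that*

1. *if $W(u,v)>0$, then $u\ne v$, both $u$ and $v$ are in $U_t(q)$, and $(u,v)$ is reachable at $(t,q)$,*
2. *$\overline W\ge h^{-20}$, and*
3. *all eigenvalues of $W$ are at least $-\eta$.* □

The bounds in this definition do not depend on $t$. The next lemma therefore carries a witness through a round without any loss.

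**Lemma 6.6** *If $t<k$ and there is a witness at $(t,q)$, then there is a witness at $(t+1,q')$ for some state $q'$.*

**Proof.** Let $W$ be the witness. Put $\alpha=\overline W$ and $U=U_t(q)$.

*Splitting the witness.* Using the eigenvalue expansion of $W$, define
$$P(u,v)=\sum_{\lambda_i>\eta}\lambda_i\psi_i(u)\psi_i(v),\qquad D=W-P .$$
Then $P$ is positive semidefinite, and all eigenvalues of $D$ lie in $[-\eta,\eta]$. Hence $\|D\|_\square^4\le\eta^2\|W\|_2^2\le\eta^2$. We also have
$$P(u,u)\le\eta^{-1}\sum_i\lambda_i^2\psi_i(u)^2=\eta^{-1}\,\mathbb E_vW(u,v)^2\le\eta^{-1}.$$
By positive semidefiniteness, $|P|\le\eta^{-1}$ everywhere. Thus
$$\|D\|_\square\le h^{-42}\qquad\text{and}\qquad|D|\le2h^{84}. \tag{5}$$
Since $W$ vanishes outside $U\times U$, inequality (2) gives
$$P[1_U]=W[1_U]-D[1_U]\ge\alpha-\eta\ge\alpha/2 . \tag{6}$$

*Choosing the next state.* For $u\in U$, let $\gamma(u)\ge1/h$ be the fraction of keys that are good for $(t,q,u)$. For each such $u$ and each good key $\pi$, select one pair $(p,q')$ that satisfies (4). Put $\varphi_{\pi,p,q'}(u)=1/(h\gamma(u))$ for the selected pair, and $\varphi_{\pi,p,q'}(u)=0$ in all other cases, including all $u\notin U$. These functions take values in $[0,1]$, and
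$$\mathbb E_\pi\sum_{p,q'}\varphi_{\pi,p,q'}=h^{-1}1_U .$$
For each $q'$, let $\Phi_{q'}$ be the map (3) given by the functions $\varphi_{\pi,p,q'}$. Since keys permute $X$, and by convexity and (6),
$$\sum_{q'}\overline{\Phi_{q'}P}=\mathbb E_\pi\sum_{p,q'}P[\varphi_{\pi,p,q'}]\ \ge\ n^{-2}\,P[h^{-1}1_U]\ \ge\ \frac{\alpha}{2n^2h^2}.$$
Fix a state $q'$ that maximizes $\overline{\Phi_{q'}P}$, and write $\Phi=\Phi_{q'}$ and $Z=\Phi P$. Then $Z$ is positive semidefinite and, since $n\le h/2$,
$$\overline Z\ge\frac{\alpha}{2n^3h^2}\ge4\alpha h^{-5}. \tag{7}$$

*The support of $\Phi W$.* Suppose that $(\Phi W)(u',v')>0$. Then there are a key $\pi$ and a state $p$ such that, for $u=\pi^{-1}u'$ and $v=\pi^{-1}v'$, we have $W(u,v)>0$ and the pair $(p,q')$ was selected for both $u$ and $v$. In particular,
$$(q,p)\in\rho^1_{t+1}(\pi,u)\qquad\text{and}\qquad(p,q')\in\rho^2_{t+1}(\pi,v).$$
Since $(u,v)$ is reachable at $(t,q)$, the pair $(u',v')$ is reachable at $(t+1,q')$. By (4), both $u'$ and $v'$ are in $U_{t+1}(q')$. They are distinct, because $u\neq v$. So $\Phi W$ satisfies condition 1 of Definition 6.5 at $(t+1,q')$.

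*The size of $\Phi W$.* Let
$$\Delta(u,v)=\big|\mathbb E_\pi W(\pi^{-1}u,\pi^{-1}v)-\alpha\big| .$$
For a given key and value, at most one state $p$ contributes to (3). Hence
$$0\le\Phi W\le\alpha+\Delta . \tag{8}$$
If $u$ and $v$ have distinct first components, they extend to a generic quadruple, and Lemma 6.2 gives $\Delta(u,v)\le\delta$. The remaining pairs have measure at most $\delta$, and satisfy $\Delta\le1$. Thus $\|\Delta\|_8\le(2\delta)^{1/8}\le2\delta^{1/32}$.

Put $E=\Delta+|\Phi D|$. By Lemma 6.3 and (5),
$$\|E\|_8\le2h^{-129}+\frac h2\big(h^{-42}+6h^{84}h^{-129}\big)\le\tfrac12h^{-41}+4h^{-44}\le h^{-41}. \tag{9}$$

*The new witness.* Let $S=(Z/(2\alpha))^4$, where the power is taken entrywise. Then $S$ is nonnegative and positive semidefinite. Define
$$W'(u,v)=\begin{cases}S(u,v)&\text{if }(\Phi W)(u,v)>0\text{ and }|Z(u,v)|\le2\alpha,\\[2pt]0&\text{otherwise.}\end{cases}$$
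This is a kernel with entries in $[0,1]$, and it inherits condition 1 from $\Phi W$.

Recall that $Z=\Phi W-\Phi D$. At an entry where $W'\ne S$, one of two cases applies.

- If $\Phi W=0$, then $|Z|=|\Phi D|\le E$.
- If $|Z|>2\alpha$, then (8) gives $|Z|\le\alpha+E<|Z|/2+E$, so that $|Z|\le2E$.

Hence $0\le S-W'\le(E/\alpha)^4$ everywhere. By (9) and $\alpha\ge h^{-20}$,
$$\|S-W'\|_2\le\big(\|E\|_8/\alpha\big)^4\le(h^{-21})^4=\eta .$$
By (2), all eigenvalues of $S-W'$ have absolute value at most $\eta$. Since $S$ is positive semidefinite, all eigenvalues of $W'$ are at least $-\eta$, which is condition 3.

Finally, by Jensen's inequality and (7),
$$\overline{W'}\ge\overline S-\eta\ge\big(\overline Z/(2\alpha)\big)^4-\eta\ge16h^{-20}-\eta\ge h^{-20},$$
which is condition 2. □

**Proof of Theorem 6.1.** Take an initial state $q$ as in Lemma 6.4. Let $W(u,v)=1$ if $u$ and $v$ are distinct elements of $U_0(q)$, and $W(u,v)=0$ otherwise. Every pair is reachable at $(0,q)$, and $\overline W\ge h^{-2}-1/|X|\ge h^{-20}$. Moreover, $W$ is a positive semidefinite kernel minus a diagonal kernel whose eigenvalues are $0$ or $1/|X|$. Its eigenvalues are therefore at least $-1/|X|\ge-\eta$. So $W$ is a witness at $(0,q)$.

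By Lemma 6.6, there is a witness at $(k,q')$ for some $q'$. Its mean is positive, so some pair of distinct values in $U_k(q')$ is reachable at $(k,q')$. Since $U_k(q')$ is nonempty, $q'$ is accepting. The monitor thus accepts a scenario with $u_k\ne v_k$, and hence with $u_0\ne v_0$. □

## 7 The Overall Lower Bound

**Proof of Theorem 3.1.** Let $c=1/(240\cdot3\cdot4200)$, and choose $d_0\ge24$ with $7^{cd_0}\ge2$. Write $\mu=\min(d,K)$, so that $M=\mu^{cd}\ge2$.

*Parameters.* Let $N=\lfloor d/24\rfloor$. Let $B$ be the largest power of two with $3B+1\le K$ and $B\le d/8$. Then $B\ge2$ and $14N+2B+2\le d$, so Lemma 4.3 provides the automata $\mathcal A_r$. For a suitable absolute constant $C$, both their size and the length $\Lambda$ are at most $kd^C$.

By the maximality of $B$, we have $\mu<16B\le B^5$. Since $N\ge d/48$, it follows for every $n\le M$ that
$$|F|=B^N\ge\mu^{d/240}=(M^3)^{4200}\ge(2kn)^{4200}.$$
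By Lemma 5.3 and Theorem 6.1, every ERA with at most $M$ locations therefore disagrees with $\mathcal L_=$ on some word $w(\sigma)$.

*Answering queries.* We answer the Learner's queries by the following rules, each of which names one timed word.

- A membership query is answered according to $\mathcal L_=$. The named word is the queried word.
- If a hypothesis accepts some word of length less than $\Lambda$, we name and return a shortest word that it accepts. This word is not in $\mathcal L_=$.
- For any other hypothesis, we name and return a word $w(\sigma)$ on which it disagrees with $\mathcal L_=$.

We continue until $2^k-1$ queries have been answered, or the Learner stops, or she submits a hypothesis with more than $M$ locations.

*Choosing the automaton.* Fewer than $2^k$ words have been named. By Lemma 4.4, there is a secret $r$ such that $\mathcal L_r$ agrees with $\mathcal L_=$ on all of them. Let $\mathcal A=\mathcal A_r$. Every answer given is then correct for $\mathcal A$, and none of the answered equivalence queries was successful. The Teacher answers any later queries in any correct way.

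Each counterexample given by the rules has length at most $\Lambda$. It is also a shortest one. Indeed, $\mathcal A$ accepts only words of length $\Lambda$, so a shorter word is a counterexample exactly when the hypothesis accepts it. □

We now compare the bound with the number of regions.

**Corollary 7.1** *Let $|\Sigma|=K=d$ be sufficiently large. For every Learner there are a TDERA of size $d^{O(1)}$ and a Teacher such that, in order to succeed, the Learner must pose at least $2^{d^2}=R_K^{\,\omega(1)}$ queries or submit a hypothesis with more than $R_K^{\,c/3}$ locations. Until she does so, all counterexamples are shortest ones and have length $d^{O(1)}$.*

**Proof.** For $d\ge5$, inequality (1) gives $R_K\le(4d(d+1))^d\le d^{3d}$. Hence $M=d^{cd}\ge R_K^{c/3}$, and $2^{d^2}$ eventually exceeds every fixed power of $R_K$. Apply Theorem 3.1 with $k=d^2$, which is at most $M$ for large $d$. □

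Measure the cost of an algorithm by its number of queries plus the number of locations of its largest hypothesis. Consider automata and counterexamples of polynomial size, with $K=|\Sigma|$. Corollary 7.1 gives a worst-case cost of $R_K^{\Omega(1)}$ for every algorithm, and the algorithm of [GJL05] has cost $R_K^{O(1)}$. With $K=7$, the same choice $k=d^2$ gives a worst-case cost of $2^{\Omega(|\Sigma|)}$.

Neither alternative in Theorem 3.1 can be dropped for our family. A Learner can try the automata $\mathcal A_r$ one at a time, and then uses only small hypotheses. She can also repeatedly submit the majority vote of the remaining candidates [Ang88], represented by their product automaton. She then needs only $O(k\beta N)$ queries, but uses very large hypotheses.

## 8 Conclusion

We have shown that inference of event-recording automata from membership and equivalence queries cannot, in the worst case, combine few queries with small event-recording hypotheses. When $K=|\Sigma|$, methods such as timed decision trees can improve on the region graph approach by at most a polynomial in the worst case. This is compatible with large savings on particular systems. Our exponent $c$ is very small and has not been optimized, so the result is asymptotic.

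Some questions remain open. For constant $K\ge7$, our bound is $2^{\Omega(|\Sigma|)}$, whereas $R_K$ is factorial in $|\Sigma|$. Our bound does not grow with $K$ beyond $K=|\Sigma|$, and it says nothing about the question on two clocks raised in [GJ]. Finally, Lemma 5.3 depends on the absence of clock differences in guards. We do not know whether hypotheses with such guards can be kept small, in both locations and edges, while few queries are posed.
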